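# The Cost of Stable Causal Discovery in the Presence of Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based algorithms save conditional independence (CI) tests by letting early answers determine later tests. We ask whether this can be done without letting a wrong answer about one pair of variables harm other pairs. In sparse, causally sufficient systems it can. With latent confounders it cannot. We construct ancestral graphs of degree seven, and oracles with only $O(\log n)$ wrong answers in total, on which every anytime algorithm with a polynomial test budget retains $\Omega(n^2)$ false edges. These edges join pairs about which the oracle is never wrong. An algorithm that is given the true skeleton still misjudges $\Omega(n)$ unshielded triples. For degree $k$ and errors on $t$ pairs, confining the errors requires $2^{\Omega(kt)}$ tests. We give an anytime algorithm that confines them with $n^{O(kt)}$ tests, also under selection bias. Finally, we show that one wrong answer can leave the iterative causal discovery (ICD) algorithm with $\Omega(n^2)$ false edges on an input that FCI solves exactly.

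## 1 Introduction

When latent confounders and selection bias may be present, the CI relations among observed variables are described by a maximal ancestral graph (MAG) (Richardson and Spirtes, 2002). Its equivalence class, represented by a partial ancestral graph (PAG), can be recovered from CI tests. In practice there is time for only a small fraction of the possible tests, and some of the answers are wrong.

Rohekar et al. (2021) address both difficulties with ICD. It orients the graph after every iteration and uses the orientations to restrict the next conditioning sets. The authors report that it needs far fewer tests than FCI. They also expect it to be more stable, meaning that early errors should cause fewer later ones. Yet a test can be skipped only by trusting earlier answers. This raises the question of whether any algorithm can be both efficient and stable.

In this paper we call an output *stable* if it is correct for every pair of variables whose own tests are all answered correctly. Exhaustive search is always stable. For a causally sufficient system of degree $k$, so is the search over all conditioning sets of size at most $k$, because a nonadjacent pair is separated by the parents of one of its members. In that setting stability costs $O(n^{k+2})$ tests, however many errors occur.

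We show that with latent confounders the cost is exponential in the number of errors, and we determine the exponent up to a factor of $O(\log n)$.

## 2 Related Work

FCI (Spirtes et al., 2000) recovers the PAG from a perfect oracle, using the orientation rules of Zhang (2008). Spirtes (2001) studied its interruption, and RFCI (Colombo et al., 2012) gives up completeness for speed. FCI+ (Claassen et al., 2013) is complete and uses $O(n^{2k+4})$ tests on MAGs of degree $k$. It builds new separating sets from recorded ones. Our algorithm uses the same operation, and our Lemma 2 is a local version of their Lemma 7. They also observed that one separating set may have to be found before another, a dependence that our lower bound exploits. Franquesa Monés et al. (2026) study the number of tests for DAGs with a perfect oracle.

Test errors have been addressed by conservative orientation (Ramsey et al., 2006), constraint optimization (Hyttinen et al., 2014), and redundant tests (Faller and Janzing, 2025). Colombo and Maathuis (2014) use "stable" for a different property, independence of the variable order. Persistent adversarial errors are a standard model in query learning (Angluin et al., 1997).

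The closest work is that of Harviainen et al. (2026), who study Bayesian and Markov networks under a bounded number of oracle errors. They show that, with one error, deciding whether the consistent graph is unique can require every test. Their two candidate graphs differ in a single edge, so that bound does not concern the spread of errors. Ours holds even if $o(n^2)$ false edges are tolerated. We borrow from their example the device of leaving a pair with few separating sets by placing the other nodes below a common child.

## 3 Stable Anytime Discovery of Causal Relations

We first fix the error model, then present the algorithm and its guarantees. Complete proofs are in the supplementary material.

### 3.1 Preliminaries

Let $\mathcal M$ be a MAG on $n$ observed nodes. Its *degree* is the largest number of neighbors of a node. An *oracle* is a fixed table that answers each test $(A,B\mid Z)$ with "independent" or "dependent". An answer is *wrong* if it disagrees with m-separation in $\mathcal M$. As with a fixed data set, repeating a test gives the same answer.

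**Definition 1 (Faulty pair).** A pair $\{A,B\}$ is *faulty* if some test $(A,B\mid Z)$ is answered wrongly. Otherwise it is *reliable*.

**Definition 2 (Stable output).** A graph with recorded separating sets is *stable* if every reliable pair that is adjacent in $\mathcal M$ is adjacent in it, and every other reliable pair is nonadjacent and has a true separating set recorded.

The recorded sets of a stable output correctly classify every unshielded triple of $\mathcal M$ whose endpoints form a reliable pair. We make no claim about marks derived by further orientation rules.

**Definition 3 (Anytime algorithm).** An algorithm is *anytime* if, given a perfect oracle for any MAG, its current graph always contains the true skeleton.

This is a weak requirement, which strengthens the lower bound. It holds whenever an edge is removed only after its endpoints are reported independent, as in FCI, RFCI, FCI+ and ICD.

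We write $\mathrm{ant}(X)$ for the anterior set of $X$. It consists of $X$ and the nodes having a path to $X$ whose edges are undirected or directed toward $X$. Without undirected edges, it is the set of ancestors.

### 3.2 The Algorithm

The algorithm records a set $\mathrm{Sep}(V,V')$ for each removed edge. For a node set $X$ and a set of pairs $\mathcal E$, let $\mathrm{Close}(X,\mathcal E)$ be the smallest $W\supseteq X$ that contains $\mathrm{Sep}(V,V')$ for every removed pair $\{V,V'\}\subseteq W$ not in $\mathcal E$.

**Algorithm 1.** Start with the complete graph. For $r=0,1,2,\dots$, repeat the following pass until a pass removes no edge.

For each remaining edge $\{A,B\}$, each node set $T$, and each set of pairs $\mathcal E$ with $|T|+2|\mathcal E|\le r$:

1. Set $Z=\mathrm{Close}(\{A,B\}\cup T,\mathcal E)\setminus\{A,B\}$ and test $(A,B\mid Z)$.
2. If independence is reported, delete single nodes from $Z$ for as long as some deletion preserves that answer. Record the result as $\mathrm{Sep}(A,B)$, remove the edge, and go to the next edge.

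The set $\mathcal E$ is a guess of the faulty pairs. The set $T$ supplies the nodes needed in place of their records. The algorithm needs to know neither the degree nor the number of errors.

### 3.3 Correctness and Efficiency

A set $W$ *splits* a nonadjacent pair if some subset of $W$ m-separates the pair. The first lemma is standard (cf. Tian et al., 1998).

**Lemma 1.** *If $Z$ separates $A$ and $B$, and no $Z\setminus\{V\}$ with $V\in Z$ does, then $Z\subseteq\mathrm{ant}(A,B)$.*

**Lemma 2.** *Let $A,B\in W$ be nonadjacent. Suppose that $W$ contains every neighbor of $A$ or $B$ in $\mathrm{ant}(A,B)$. Suppose also that $W$ splits every nonadjacent pair $\{V,V'\}\subseteq W$ with $\mathrm{ant}(V,V')\subsetneq\mathrm{ant}(A,B)$. Then $W$ splits $\{A,B\}$.*

Thus the record of a faulty pair, however large, can be replaced by at most $2k$ guessed nodes.

**Proposition 1 (Upper bound).** *Let $\mathcal M$ have degree at most $k$, with latent confounders and selection bias allowed. Let at most $t$ pairs be faulty, with arbitrary errors. From the end of iteration $r=2k(t+1)+2t$ onward, the output of Algorithm 1 is stable. The number of tests up to that point is*
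$$O\big(n^{2(k+1)(t+1)+2}\big).$$

For $t=0$ this is the bound of FCI+, and the usual orientation rules then return the PAG.

## 4 Worst-Case Evaluation

### 4.1 A Family of Graphs

Fix integers $d,m,q\ge1$. The graphs consist of a *ladder* and two *arms*.

Level $l$ of the ladder, for $1\le l\le m$, contains nodes $x_l,y_l$ and a set $U_l$ of $d$ *links*. For $l\ge3$ it also contains a node $z_l$. Write $U_{\le l}=U_1\cup\dots\cup U_l$. A *key* is a subset $K\subseteq U_{\le m}$. The ladder of the graph $\mathcal M_K$ has the following edges.

1. For $l<m$: $\;x_l\leftrightarrow x_{l+1}$, $\;y_l\leftrightarrow y_{l+1}$, $\;x_l\to y_{l+1}$, and $\;y_l\to x_{l+1}$.
2. For $l\ge3$: the node $z_l$ has parents $x_{l-2},y_{l-2}$, and its children are $x_l,y_l$ and all of $U_l$.
3. For $u\in U_l$: $\;x_l\leftarrow u\to y_l$ if $u\in K$, and $\;x_l\leftrightarrow u\leftrightarrow y_l$ otherwise.

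The arms have $10q$ further nodes and do not depend on $K$. They consist of the four paths
$$x_m\leftrightarrow a_1\leftrightarrow\dots\leftrightarrow a_q,\qquad y_m\to g_1\to\dots\to g_{3q},$$
$$y_m\leftrightarrow b_1\leftrightarrow\dots\leftrightarrow b_q,\qquad x_m\to h_1\to\dots\to h_{3q},$$
and, for $1\le j\le q$, the edges
$$a_j\leftrightarrow A_j,\qquad g_j\to a_j\to g_{q+j},\qquad g_{2q+j}\to B_j,$$
$$b_j\leftrightarrow B_j,\qquad h_j\to b_j\to h_{q+j},\qquad h_{2q+j}\to A_j.$$
To reach a prescribed number of nodes, we extend the directed path beyond $g_{3q}$ and count the new nodes as arm nodes.

Let $\mathcal M_K^+$ be $\mathcal M_K$ with all the *rungs* $x_l\leftrightarrow y_l$ added.

**Lemma 3.** *Each $\mathcal M_K$ is a MAG of degree at most $d+6$. The graphs $\mathcal M_K^+$ are ancestral, and they all have the same m-separations. In them, no set separates $A_i$ from $B_j$, for any $i,j$.*

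Denote the common perfect oracle of the graphs $\mathcal M_K^+$ by $\mathrm{Ind}^+$. It carries no information about the key. The next lemma shows that it nevertheless agrees with $\mathcal M_K$ on every test that does not guess an initial part of the key.

**Lemma 4.** *Suppose that $\mathrm{Ind}^+$ and $\mathcal M_K$ disagree on a test $(V,V'\mid Z)$. Then there is a level $L$ such that*

1. *$Z\cap U_{\le L}=K\cap U_{\le L}$, and $x_l,y_l\in Z$ for all $l<L$;*
2. *if $L<m$, then $\{V,V'\}=\{x_L,y_L\}$, and $Z$ is one of at most $2^{d+1}$ sets determined by $K$ and $L$.*

With a perfect oracle, the key can be learned one level at a time. If the few informative tests at the first $t$ levels fail, then $t+1$ levels must be guessed at once.

### 4.2 Number of Required CI Tests with an Imperfect Oracle

**Proposition 2 (Lower bound).** *Let $k\ge7$, $n\ge4k$ and $0\le t\le n/(4k)$. There is a distribution over MAGs and oracles with the following properties. The MAGs have $n$ nodes, degree at most $k$, no undirected edges, and a common skeleton. Each oracle has at most $t$ faulty pairs, on which it always reports dependence. Its entire table contains at most $2^{k-5}t$ wrong answers.*

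*Let a possibly randomized algorithm perform at most $Q$ tests, and put $\varepsilon=Q\,2^{-(k-6)(t+1)}$.*

*(a) If the algorithm is anytime, then with probability at least $1-\varepsilon$ it retains $\lfloor n/20\rfloor^2$ false edges between reliable pairs.*

*(b) Even if it is given the skeleton, with probability at least $1-\varepsilon-e^{-n/448}$ it fails to classify correctly at least $n/224$ unshielded triples whose endpoints form a reliable pair.*

Taking $k=7$ and $t=\lceil(c+1)\log_2 n\rceil$ gives the following.

**Corollary 1.** *Fix $c>0$ and let $n$ be large. For every anytime algorithm limited to $n^c$ tests, there is a MAG of degree at most seven, and an oracle with at most $4\lceil(c+1)\log_2n\rceil$ wrong answers, on which it retains $\lfloor n/20\rfloor^2$ false edges with probability at least $1-1/n$.*

Algorithm 1 removes all these edges after $n^{O(\log n)}$ tests. The oracle therefore holds the necessary information, and the obstacle is the number of tests.

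In the setting of part (b), the logarithmic gap between the exponents can be closed.

**Proposition 3.** *Suppose that the skeleton is known and has degree at most $k$. Suppose that at most $t$ pairs are faulty and that the oracle always reports dependence on them. Then $O(4^{k(t+1)}n^4)$ tests suffice to find a true separating set for every reliable nonadjacent pair.*

For fixed $k\ge7$, this task can therefore be solved with polynomially many tests exactly when $t=O(\log n)$.

### 4.3 ICD Compared to FCI

Iteration $r$ of ICD tests conditioning sets of size $r$. It then orients v-structures and applies further rules, which only replace circle marks. Its third ICD-Sep condition requires each conditioning node to be a *possible ancestor* of a tested node in the current graph. In particular, there must be a path to that tested node on which no edge has an arrowhead pointing backward. Rohekar et al. (2021) offer this condition as an optional way to save tests.

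**Proposition 4.** *For every $q\ge1$ there is a MAG on $20q+6$ nodes, of degree at most six, and an oracle with exactly one wrong answer, with the following properties. ICD with its third condition terminates with at least $q^2$ false edges, whatever the order of its tests. FCI returns the true PAG.*

The wrong answer is one spurious marginal dependence. It excludes a node from all later conditioning sets, and it also excludes every test that could expose the error.

## 5 Conclusions

Sparse causal graphs with latent confounders can be learned with polynomially many tests, and they can be learned so that errors stay on the pairs where they occur. We showed that the two goals conflict once there are logarithmically many wrong answers. No such conflict arises under causal sufficiency.

For degree $k\ge7$ and $1\le t\le n/(4k)$ faulty pairs, the cost of stability lies between $2^{\Omega(kt)}$ and $n^{O(kt)}$. We closed this gap only in the setting of Proposition 3. Whether $2^{O(kt)}n^{O(k)}$ tests suffice in general remains open. All our results are worst-case statements and do not contradict the average performance reported for ICD.

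# Supplementary

## A Facts about Ancestral Graphs

Let $N=\mathrm{ant}(X)$. A *district* of $N$ is a connected component of $N$ under bidirected edges. Its *blanket* is the district together with its parents. The augmented graph $H(X)$ has node set $N$. It joins two nodes if they share a blanket or an undirected edge. It can only grow when $X$ grows. Nodes joined by a bidirected edge are *spouses*, and each node counts as its own ancestor and descendant.

We use the following standard facts (Richardson and Spirtes, 2002).

**(F1)** If an edge between $V$ and $V'$ has an arrowhead at $V$, then $V\notin\mathrm{ant}(V')$ and $V$ has no undirected edge. Anterior paths starting at such a node are directed.

**(F2)** A set $Z$ m-separates $A$ and $B$ if and only if it separates them in $H(\{A,B\}\cup Z)$ (their Theorem 3.18). Consequently, if $W\subseteq\mathrm{ant}(A,B)$ splits $\{A,B\}$, then $W\setminus\{A,B\}$ itself separates them.

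**(F3)** In the usual walk formulation, $A$ and $B$ are m-connected given $Z$ if and only if they are joined by an *open walk*. This is a walk whose colliders are in $Z$ and whose other interior nodes are not. Every node of a walk is anterior to one of its endpoints or colliders.

**(F4)** An ancestral graph is maximal if and only if no nonadjacent nodes are joined by an *inducing path*. This is a path whose interior nodes are all colliders and ancestors of an endpoint. Every ancestral graph has the same m-separations as some MAG (their Theorems 4.2 and 5.1).

## B Proofs of the Upper Bounds

**Proof of Lemma 1.** For $V\in Z$, take a walk between $A$ and $B$ that is open given $Z\setminus\{V\}$. It is not open given $Z$, so it contains $V$. By (F3), $V$ is anterior to $A$, to $B$, or to a collider $V'\in Z\setminus\{V\}$. In the last case, repeat the argument from $V'$. From then on the anterior paths are directed, by (F1), so the process cannot cycle. It therefore ends at $A$ or $B$. ∎

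**Proof of Lemma 2.** Put $N=\mathrm{ant}(A,B)$ and $Z=(W\cap N)\setminus\{A,B\}$. Suppose that a walk from $A$ to $B$ is open given $Z$. It lies in $N$, and we may assume that $A$ and $B$ occur only at its ends. Let $V_1,\dots,V_s$ be its colliders in order, and put $V_0=A$ and $V_{s+1}=B$.

*Step 1: the ends of the walk.* The second node is a neighbor of $A$ in $N$, so it lies in $Z$ and is the collider $V_1$. Likewise, the next-to-last node is $V_s$. By (F1), $V_1$ is an ancestor of $B$ but not of $A$, and $V_s$ is an ancestor of $A$ but not of $B$. Hence neither of $A,B$ is anterior to the other. The end edges must then be $A\leftrightarrow V_1$ and $V_s\leftrightarrow B$. So every $V_i$ has an arrowhead, and neither $A$ nor $B$ is anterior to another node of $N$. In particular, every pair in $N$ other than $\{A,B\}$ has an anterior set smaller than $N$.

*Step 2: a mixed interval.* Let $D$ be the district of $A$ in $N$. Maximality gives $B\notin D$. For an interval $I$ of indices, call $V_i$ with $i\in I$ a *last node* of $I$ if it is not a proper ancestor of any $V_j$ with $j\in I$. Call $I$ *mixed* if it has a last node in $D$ and a last node outside $D$.

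Choose last nodes $C$ and $C'$ of $[1,s]$ that descend from $V_1$ and $V_s$, respectively. Then $C$ is not an ancestor of $A$, and $C'$ is not an ancestor of $B$. If $C\notin D$, the interval $[0,s]$ is mixed. If $C'\in D$, the interval $[1,s+1]$ is mixed. Otherwise $[1,s]$ is mixed. So there is an inclusion-minimal mixed interval $[i,j]\ne[0,s+1]$.

*Step 3: a smaller pair that is not split.* A last node remains last in every subinterval containing its index. By minimality, $V_i$ and $V_j$ are last nodes, exactly one of them is in $D$, and no index between them carries a last node. Thus all colliders between them are ancestors of $V_i$ or $V_j$.

The nodes $V_i$ and $V_j$ are nonadjacent. Indeed, neither is an ancestor of the other and both have arrowheads, so an edge would be bidirected, which is impossible across the boundary of $D$. By Step 1, $\mathrm{ant}(V_i,V_j)\subsetneq N$.

The subwalk from $V_i$ to $V_j$ lies in $\mathrm{ant}(V_i,V_j)$, and its interior noncolliders lie outside $W$. After its colliders are omitted, consecutive nodes are equal or adjacent in $H(\{V_i,V_j\})$. By (F2), no subset of $W$ separates $V_i$ and $V_j$. This contradicts the hypothesis. ∎

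**Proof of Proposition 1.** A reliable pair is removed only with a true separating set. By Lemma 1, its record lies in its anterior set. It remains to show that all reliable nonadjacent pairs are removed.

Suppose that one remains after iteration $r=2k(t+1)+2t$. Choose such a pair $\{A,B\}$ with $N=\mathrm{ant}(A,B)$ inclusion-minimal. The last pass of the iteration changed nothing. Consider the following guess in that pass. Let $\mathcal E$ be the set of faulty pairs. Let $T$ consist of the nodes of $N$ that are adjacent in $\mathcal M$ to $A$, to $B$, or to a member of a faulty pair. Then $|T|+2|\mathcal E|\le r$. Only reliable records enter $W=\mathrm{Close}(\{A,B\}\cup T,\mathcal E)$, so $W\subseteq N$.

We claim that $W$ splits every nonadjacent pair in $W$ whose anterior set is smaller than $N$. We use induction on the size of that anterior set. If the pair is reliable, it has been removed by the choice of $N$, and its record lies in $W$. If it is faulty, $W$ contains its neighbors in $N$, and Lemma 2 applies by the induction hypothesis.

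Lemma 2 now applies to $\{A,B\}$. By (F2), $W\setminus\{A,B\}$ separates this pair. The last pass would have removed it, a contradiction.

It remains to count the tests. The number of guesses $(T,\mathcal E)$ in iteration $r$ is at most
$$\sum_{a+2b\le r}\frac{n^a}{a!}\cdot\frac{(n^2/2)^b}{b!}\le e^{3/2}n^r.$$
A pass therefore makes $O(n^{r+2})$ tests in step 1. At most $\binom n2$ passes remove an edge, and the costs of the other passes, one per iteration, form a geometric sum. Step 2 makes at most $n^2$ tests per removed edge. The total is $O(n^{r+4})$. ∎

**Proof of Proposition 3.** Call a nonadjacent pair *unresolved* if it has no record. For each unresolved pair $\{A,B\}$, explore a search tree that starts with $W=\{A,B\}$ and branches on $\{A,B\}$.

Branching on a pair creates one child for each subset of its at most $2k$ neighbors. The child adds that subset to $W$, closes $W$ under all records, and tests $(A,B\mid W\setminus\{A,B\})$. A successful set is reduced and recorded as in Algorithm 1. Otherwise, if $W$ contains an unresolved pair not yet used on this branch, the child branches on one such pair. Each branch uses at most $t+1$ pairs.

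A tree has $O(4^{k(t+1)})$ nodes. Repeating passes over all unresolved pairs until nothing changes costs $O(4^{k(t+1)}n^4)$ tests.

Faulty pairs never receive a record. Suppose that a reliable pair $\{A,B\}$ remains unresolved, with $N=\mathrm{ant}(A,B)$ minimal. Follow the branch that always chooses the neighbors lying in $N$. Along it, $W\subseteq N$. Its first test fails, so Step 1 of the proof of Lemma 2 applies, since that step uses only the hypothesis on neighbors. Hence every other pair in $W$ has a smaller anterior set, and is faulty if it is unresolved. The branch therefore reaches a set $W$ in which every unresolved pair has been used. The induction in the proof of Proposition 1 shows that the test at this point succeeds, a contradiction. ∎

## C Proofs of the Lower Bounds

**Proof of Lemma 3.** *Ancestrality and degree.* Directed edges within a level go from $z_l$ to the other nodes, or from links to $x_l,y_l$. The only proper descendant of $x_l$ in levels up to $l+1$ is $y_{l+1}$, and symmetrically for $y_l$. Links outside $K$ have no children. The proper descendants of $y_m$ are the nodes $g_i,a_i,B_i$, and those of $a_j$ are among the nodes $g_i,B_i$. The other arm is symmetric. Hence there is no directed cycle, and no bidirected edge or rung joins a node to one of its ancestors.

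The nodes $x_l,y_l$ have degree at most $d+6$, and $z_l$ has degree $d+4$. All other nodes have degree at most five.

*Maximality of $\mathcal M_K$.* Consider an inducing path between nonadjacent nodes $V,V'$. By (F1), its first interior node is an ancestor of $V'$, and its last interior node is an ancestor of $V$ but not of $V'$. So $V$ is not an ancestor of $V'$, and the first edge is bidirected. By symmetry, the whole path is bidirected.

Childless nodes cannot be interior. Up to symmetry, the interior therefore lies in the chain $x_1,\dots,x_m,a_1,\dots,a_q$, and the endpoints are spouses of nodes of this chain. No $a_j$ is a proper ancestor of such a spouse, so the interior contains only nodes $x_i$. Let $x_l$ have the largest index among them. Each endpoint is a node $x_i$ with $i\le l+1$, a link in $U_{\le l}$, or, when $l=m$, the node $a_1$. The node $x_l$ is a proper ancestor of none of these. So no such inducing path exists.

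*Equivalence of the graphs $\mathcal M_K^+$.* The neighbors $x_l,y_l$ and, if present, $z_l$ of a link $u\in U_l$ are pairwise adjacent in $\mathcal M_K^+$. On all edges among these nodes and $u$, the marks at $x_l$ and $y_l$ are arrowheads, and the marks at $z_l$ are tails.

Take a shortest open walk, and suppose that it passes through $u$ from $R$ to $R'$. If $R\ne R'$, the edge between $R$ and $R'$ gives a shorter open walk. If $R=R'\in\{x_l,y_l\}$, the excursion can be deleted. Indeed, the walk edges just before and after it, where present, have arrowheads at $R$ if $R$ is conditioned on, and tails at $R$ otherwise.

So the only possible passage is $z_l\to u\leftarrow z_l$, which is the same for all keys. Marks at the ends of a walk play no role, and the graphs differ only in marks at links. The walk is therefore open for every key.

Finally, all nodes of
$$A_i\leftrightarrow a_i\leftrightarrow\dots\leftrightarrow a_1\leftrightarrow x_m\leftrightarrow y_m\leftrightarrow b_1\leftrightarrow\dots\leftrightarrow b_j\leftrightarrow B_j$$
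are ancestors of $A_i$ or $B_j$. By (F2), no set separates this pair. ∎

**Proof of Lemma 4.** The set $N=\mathrm{ant}(\{V,V'\}\cup Z)$ is the same in $\mathcal M_K$ and $\mathcal M_K^+$. Let $H\subseteq H^+$ be the two augmented graphs on $N$. Since the answers differ, $Z$ separates $V$ from $V'$ in $H$ but not in $H^+$. In particular, $N$ contains both ends of a rung.

Let $L$ be the largest level with $x_L,y_L\in N$. Then $x_l,y_l\in N$ for all $l\le L$. Let $D,D'$ be the districts of $x_L,y_L$ in $N$, taken in $\mathcal M_K$, and let $P,P'$ be their blankets. Every rung inside $N$ joins $D$ to $D'$. Hence $D\ne D'$, and $H^+$ is obtained from $H$ by making $P\cup P'$ a clique.

Let $\pi$ be a shortest path from $V$ to $V'$ in $H^+$ that avoids $Z$. It contains at most two nodes of that clique. So it uses exactly one edge outside $H$, joining some $R\in P\setminus P'$ to some $R'\in P'\setminus P$. A node of $P\cap P'$ outside $Z$ would let us replace this edge by two edges of $H$. Therefore
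$$P\cap P'\subseteq Z.$$

The links in $K\cap U_{\le L}$ lie in $P\cap P'$, as do $x_l,y_l$ for $l<L$. The links in $U_{\le L}\setminus K$ are not in $N$, since each would join $D$ to $D'$. This proves part 1.

Now let $L<m$. By the choice of $L$ and by symmetry, we may assume $x_{L+1}\notin N$. Then $D=\{x_1,\dots,x_L\}$ and $P=\{x_L\}\cup S$, where
$$S=\{x_l,y_l:l<L\}\cup\{z_l:3\le l\le L\}\cup(K\cap U_{\le L}).$$
As $S\subseteq P'$, we have $S\subseteq Z$ and $R=x_L\notin P'$. This forces $y_{L+1}\notin N$, because otherwise it would be a member of $D'$ with parent $x_L$. The same reasoning now gives $R'=y_L$.

Since $x_L$ and $y_L$ are nonadjacent in $H$, their common child $z_{L+2}$, if it exists, is not in $N$. Every arm node, and every node of level at least $L+2$, descends from $x_{L+1}$, $y_{L+1}$ or $z_{L+2}$. Hence
$$N\subseteq S\cup\{x_L,y_L\}\cup F,$$
where $F$ consists of $U_{L+1}$ and, if it exists, $z_{L+1}$.

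Within $N$, the nodes of $F$ have no spouses and no children outside $F$, and their parents lie in $F\cup S$. So their neighbors in $H^+$ lie in $F\cup S$. The path $\pi$ avoids $S$ and contains $x_L,y_L$, so it contains no other node. Thus $\{V,V'\}=\{x_L,y_L\}$, and $Z$ is the union of $S$ with a subset of $F$. Since $|F|\le d+1$, part 2 follows. ∎

**Proof of Proposition 2.** Take $d=k-6$, $m=\lfloor n/(2k)\rfloor$ and $q=\lfloor n/20\rfloor$. The construction has at most $km+10q\le n$ nodes, and we extend it to exactly $n$. We have $m-t\ge\lfloor n/(4k)\rfloor\ge n/(8k)$. So $m>t$ and $d(m-t)\ge n/56$.

Choose $K$ uniformly at random. Let $\mathrm{Ind}_K$ report dependence on all tests of the pairs $\{x_l,y_l\}$ with $l\le t$, and answer all other tests correctly for $\mathcal M_K$.

On these $t$ pairs, $\mathrm{Ind}_K$ agrees with $\mathrm{Ind}^+$, so Lemma 4 applies to each wrong answer. For a wrong answer on $\{x_l,y_l\}$, part 1 gives $L\le l<m$, because the tested nodes are not in $Z$. Part 2 then gives $L=l$ and leaves at most $2^{d+1}$ conditioning sets. There are thus at most $2^{k-5}t$ wrong answers.

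If $\mathrm{Ind}_K$ and $\mathrm{Ind}^+$ disagree on a test, then it is not a test of one of these $t$ pairs. Lemma 4 therefore applies with $L\ge t+1$. The conditioning set must agree with $K$ on $U_{\le t+1}$. For a fixed test, this has probability $2^{-d(t+1)}$.

Fix the random choices of the algorithm and run it with $\mathrm{Ind}^+$. Its tests and output do not depend on $K$, even if it is given the common skeleton. By a union bound, its run with $\mathrm{Ind}_K$ is identical with probability at least $1-\varepsilon$.

(a) By Lemma 3 and (F4), $\mathrm{Ind}^+$ is the perfect oracle of a MAG in which every $A_i$ is adjacent to every $B_j$. An anytime algorithm must retain these $q^2$ edges when run with $\mathrm{Ind}^+$. The same pairs are nonadjacent in $\mathcal M_K$ and reliable for $\mathrm{Ind}_K$.

(b) Consider the $d(m-t)$ unshielded triples $(x_l,u,y_l)$ with $l>t$ and $u\in U_l$. Their endpoints form reliable pairs, and their collider statuses are independent fair bits. By Hoeffding's inequality, an output independent of $K$ classifies more than three quarters of them correctly with probability at most $e^{-d(m-t)/8}\le e^{-n/448}$. Otherwise it fails on at least $n/224$ of them. ∎

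**Proof of Proposition 4.** Take $\mathcal M_K$ with $d=m=1$ and $K=U_1=\{u\}$. Give every node $V\ne u$ a new parent $s_V$ with no other neighbor, and then add an isolated node $c$. The result has $20q+6$ nodes and degree at most six. It is still a MAG, because the bidirected edges and the ancestral relations among the old nodes are unchanged.

The node $u$ is adjacent to both $A_i$ and $B_j$ in $H(\{A_i,B_j\})$. It therefore belongs to every set that separates them. Let the oracle be correct except that it reports dependence for $(u,c\mid\emptyset)$. No true edge is ever removed.

*ICD.* Iteration $0$ keeps the edge between $u$ and $c$. It removes all other edges at $c$, and all edges between $u$ and the nodes $s_V$, with empty separating sets.

Suppose that the edge between $u$ and $c$ is present at an orientation stage. For every other neighbor $V$ of $u$, the triples $(c,u,V)$ and $(u,V,s_V)$ are oriented as v-structures. At least one such neighbor exists, namely $x_1$. Thus every edge at $u$ has an arrowhead at $u$, and each of these edges, except the one to $c$, is bidirected.

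It follows that $u$ is a possible ancestor of no other node. Also, no third node is a possible ancestor of $u$ or $c$. In the next iteration, the third condition leaves no conditioning set for $\{u,c\}$, so this edge survives. By induction it always survives, and $u$ never enters a conditioning set. All $q^2$ edges between the nodes $A_i$ and $B_j$ remain.

*FCI.* Its first stage removes the edge between $u$ and $c$ with a conditioning set of size one. Every recorded set is a true separating set. Hence each collider triple of the MAG is, after this stage, either shielded or oriented as a v-structure. For any nonadjacent pair $\{A,B\}$, the set Possible-D-Sep$(A,B)$ computed from this graph therefore contains the neighbors of $A$ in $H(\{A,B\})$. By (F2), these neighbors separate the pair.

The second stage searches all subsets of Possible-D-Sep, so it removes every remaining false edge. With the true skeleton and true separating sets, the orientation rules of Zhang (2008) return the true PAG. ∎
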